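# A Sharp Threshold for Outperforming the Empirical Wiener Filter by Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghane, Akhtiamov and Hassibi (2026) train a linear denoiser by adding noise to $n$ clean Gaussian samples in $\mathbb R^d$ and solving least squares. They ask whether a well-chosen training noise can outperform the empirical Wiener filter, and find numerically that it can. We determine how far this advantage extends when the test noise is white and $n/d\to\kappa>1$.

If $\kappa\ge2+\sqrt2$, the untuned empirical Wiener filter is asymptotically at least as good for every data covariance and every training noise independent of the samples. That noise may be non-Gaussian, coupled across samples, and designed with full knowledge of the covariance. For every smaller $\kappa$ the statement is false. However, the advantage disappears at every $\kappa>1$ once the filter's noise level is replaced by the root of one scalar equation computed from the data.

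Finally, for well-conditioned data and $\kappa$ above an absolute constant, Gaussian training noise loses strictly even when its covariance is chosen from the training samples themselves.

## 1 Introduction and Related Works

There are two natural ways to build a linear denoiser from clean samples. One inserts the sample covariance into Wiener's formula. The other, familiar from diffusion models, corrupts the samples and regresses the originals on the corrupted copies.

Ghane et al. (2026) computed the error of the second method in the proportional regime, for any fixed number of Gaussian noise batches. They optimized a single batch for scalar covariances and proposed a heuristic for choosing the training covariance from data. At $n/d=1.6$ and $n/d=2$, with white test noise and a strong signal, their denoiser beat the empirical Wiener filter. We ask whether better training noise could extend this gain to larger sample sizes.

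Averaging the training loss over the noise gives ridge regression (Bishop, 1995), but this does not settle the comparison. The minimizer of an averaged loss is not the average of the minimizers. Moreover, an optimized training noise can encode the eigenvectors of the true covariance, which the empirical filter must estimate.

Earlier work treats the two methods separately. Holler (2021) gives the exact least-squares error when training and test noise have the same law. Kausik et al. (2023) study low-rank data, and Cui and Zdeborová (2023) study nonlinear autoencoders. The empirical filter can be analyzed with the resolvent identities of Ledoit and Péché (2011), as ridge regression is by Dobriban and Wager (2018). Wang et al. (2026) show that finite sampling inflates its effective noise level. Correcting a sample filter by diagonal loading is also an established idea (Zhang et al., 2013).

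Our contribution is a lower bound over all training noises that is accurate enough to decide the comparison for every covariance.

## 2 Problem Setting and Preliminaries

Let $X\in\mathbb R^{n\times d}$ have independent rows $\mathbf x_i\sim\mathcal N(0,\Sigma)$, and let $s_1,\dots,s_d$ be the eigenvalues of $\Sigma$.

**Assumptions.** The matrix $\Sigma$ is invertible, and $n/d\to\kappa\in(1,\infty)$. The test noise $\mathbf z$ is white, scaled to have covariance $I$.

The generalization error of a denoiser $W$ is
$$\mathcal E(W)=\mathbb E_{\mathbf x,\mathbf z}\|W^T(\mathbf x+\mathbf z)-\mathbf x\|^2=\|\Sigma^{1/2}(W-I)\|_F^2+\|W\|_F^2 .$$
Its minimum is $\mathcal E_{\rm Wiener}=\sum_j s_j/(1+s_j)$.

A training noise $Z\in\mathbb R^{n\times d}$ defines
$$W_{\rm lsq}=\arg\min_W\|(X+Z)W-X\|_F=(X+Z)^+X .$$
With $S=X^TX/n$, put
$$W_\lambda=S(S+\lambda I)^{-1},\qquad W_{\rm emp}=W_1 .$$

> For which $\kappa$ is there a covariance $\Sigma$ and a training noise $Z$ such that $W_{\rm lsq}$ beats $W_{\rm emp}$ by a constant factor?

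We write $\gamma=1/\kappa$, $V=1/(\kappa-1)$, $p=n-d$, and $\langle f\rangle=\frac1d\sum_jf_j$. Outside Theorem 3 and its proof, all asymptotic notation is uniform in $\Sigma$ and in the law of $Z$.

We use three standard facts.

- **(F1)** A function of $d$ independent vectors that changes by at most $1$ when one vector is resampled has variance at most $d$ (Efron–Stein).
- **(F2)** If a $k\times k$ random matrix $0\preceq H\preceq I$ has a rotation-invariant law and $\mathbf e$ is a unit vector, then $\mathbb E(\mathbf e^TH\mathbf e-\operatorname{Tr}H/k)^2=O(1/k)$.
- **(F3)** For a standard Gaussian $n\times d$ matrix $G$, the extreme eigenvalues of $G^TG/n$ converge to $(1\pm\sqrt\gamma)^2$. They and their reciprocals have asymptotically bounded moments of every fixed order (Davidson and Szarek, 2001; Halko et al., 2011).

**Our Main Contributions:**

- We show that for noise independent of $X$, the answer to the question above is exactly $\kappa<2+\sqrt2$ (Theorem 1).
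- We give a tuning-free filter that no such noise can beat at any $\kappa>1$ (Theorem 2).
- We extend the impossibility, with a non-sharp constant, to training covariances chosen from $X$ (Theorem 3).

## 3 Main Results

The first two theorems allow any $Z$ independent of $X$. This includes every batch design of Ghane et al., with any number of batches and with covariances chosen by an oracle that knows $\Sigma$. No bound on the spectrum of $\Sigma$ is needed.

**Theorem 1.**

(a) *If $\kappa\ge2+\sqrt2$, then for every $\Sigma$ and every $Z$ independent of $X$,*
$$\mathbb E\,\mathcal E(W_{\rm lsq})\ge(1-o(1))\,\mathbb E\,\mathcal E(W_{\rm emp}).$$

(b) *If $1<\kappa<2+\sqrt2$, there are a scalar covariance $\Sigma=sI$ and a single-batch design for which*
$$\lim\frac{\mathbb E\,\mathcal E(W_{\rm lsq})}{\mathbb E\,\mathcal E(W_{\rm emp})}<1 .$$

Below the threshold, the empirical filter can lose because it shrinks too much. To correct this, let $\hat\lambda$ be the smallest positive solution of
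$$\lambda=\Big(1-\frac1n\operatorname{Tr}W_\lambda\Big)^2 .$$
By continuity a solution exists in $[(1-d/n)^2,1]$. It depends only on the eigenvalues of $S$.

**Theorem 2.** *Let $\kappa>1$, and let $x_*$ be the unique solution in $(0,1)$ of*
$$x=\frac1d\sum_{j=1}^d\frac{s_j}{s_j+1-x/\kappa}.$$
*For every $\Sigma$ and every $Z$ independent of $X$,*
$$(1-o(1))\,\mathbb E\,\mathcal E(W_{\hat\lambda})\ \le\ d\,x_*\ \le\ (1+o(1))\,\mathbb E\,\mathcal E(W_{\rm lsq}).$$

The heuristic of Ghane et al. computes the training covariance from $X$, so its noise is not independent of $X$. The next theorem covers all rules of this kind, including those that also know $\Sigma$.

**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $\|\Sigma\|,\|\Sigma^{-1}\|\le\varrho$ for a fixed $\varrho$. Given $X$, let the rows of $Z$ be i.i.d. $\mathcal N(0,\Sigma_1)$, where $\Sigma_1\succeq0$ is any measurable function of $(X,\Sigma)$. Then, for some $\varepsilon=\varepsilon(\kappa,\varrho)>0$ and all large $d$,*
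$$\mathbb E\,\mathcal E(W_{\rm lsq})\ge\mathbb E\,\mathcal E(W_{\rm emp})+\varepsilon d .$$

**Remark.** Ghane et al. use the centered sample covariance. It has the law of $S$ for $n-1$ samples, so the proof of Theorem 1 applies unchanged. Under the hypotheses of Theorem 3, centering changes the error by $O(1)$.

## 4 Proof Technique and Sketches

Conditioning on $Z$ leaves a Gaussian matrix with a deterministic shift. We bound the second moment of each entry of $W_{\rm lsq}$ uniformly in that shift. A symmetrization then reduces the problem to scalars.

**Proposition 4.** *For every deterministic $Z$ there are $t_j\in[0,1]$ and an orthonormal basis, in which $\Sigma$ has diagonal entries $\sigma_j$, such that $\mathbb E\,\mathcal E(W_{\rm lsq})\ge(1-o(1))\,dL$. Here $u_j=1-t_j$ and*
$$L=A+B+V(mA+BC+3q^2),$$
$$A=\langle\sigma u^2\rangle,\quad B=\langle t^2\rangle,\quad C=\langle\min(\sigma,5)\,tu\rangle,\quad m=\langle t\rangle,\quad q=\langle tu\rangle .$$

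On the other side we need a version of the standard ridge asymptotics with a relative error that is uniform in $\Sigma$.

**Proposition 5.** *For $\lambda\in[(1-\gamma)^2/2,1]$, let $\theta=\theta(\lambda)\in(1-\gamma,1)$ be the unique solution of*
$$\theta=1-\gamma\langle b\rangle,\qquad b_j=\frac{\theta s_j}{\theta s_j+\lambda}.$$
*Then $1-\operatorname{Tr}W_\lambda/n=\theta+o_P(1)$ and $\mathbb E[\mathcal E(W_\lambda)^2]=O(\mathcal E_{\rm Wiener}^2)$. If $c=\lambda/\theta^2-1\ge0$, then*
$$\mathbb E\,\mathcal E(W_\lambda)\le(1+o(1))\,d\,\langle b+cb(1-b)\rangle .$$

**Sketch of the proofs.** The functional $L$ need not be convex in $t$, so we do not minimize it. We complete a square in each coordinate so that its minimum equals the summand in Proposition 5. What remains is controlled by a quadratic form in two variables.

At $\lambda=1$ this works when $c\le1$. That holds for every spectrum exactly when $(1-\gamma)^2\ge1/2$, that is, when $\kappa\ge2+\sqrt2$. The equation for $\hat\lambda$ sets $c=0$, which removes the restriction.

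For Theorem 3 we condition on $X$ instead. We then show that the variance created by the training noise exceeds anything gained by adapting to the sample.

## 5 Examples

### 5.1 Sharpness: proof of Theorem 1(b)

Take $\Sigma=sI$. The training covariance $\Sigma_1=0$ gives $W_{\rm lsq}=I$, with error $d$. Ghane et al. showed that this is the best single batch when $s$ is large.

Let ${\rm MP}_\gamma$ be the Marchenko–Pastur law. Then
$$\frac1d\,\mathbb E\,\mathcal E(W_{\rm emp})-1\ \longrightarrow\ \int\frac{s-1-2s\mu}{(1+s\mu)^2}\,d{\rm MP}_\gamma(\mu).$$
As $s\to\infty$, the right side multiplied by $s$ tends to
$$\int(\mu^{-2}-2\mu^{-1})\,d{\rm MP}_\gamma=\frac1{(1-\gamma)^3}-\frac2{1-\gamma}.$$
This is positive exactly when $\kappa<2+\sqrt2$, so a sufficiently large fixed $s$ proves the claim. ∎

### 5.2 The corrected filter for scalar covariance

For $\Sigma=sI$,
$$x_*=\frac{1+s-\sqrt{(1+s)^2-4\gamma s}}{2\gamma}.$$
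At $s=1$ and $\kappa=2$, the best single batch of Ghane et al. has error $1$ per coordinate. The filter $W_{\hat\lambda}$ has asymptotic error at most $2-\sqrt2\approx0.586$, and the true Wiener filter has error $0.5$.

### 5.3 The assumption of white test noise cannot be dropped

Take $\Sigma=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ and test covariance $\Sigma_{\mathbf z}=\operatorname{diag}(1/\epsilon,\epsilon^2,\dots,\epsilon^2)$. Write $X=G\Sigma^{1/2}$, and let $\mathbf g_1$ be the first column of $G$ and $G_{-1}$ the rest. The empirical filter $(S+\Sigma_{\mathbf z})^{-1}S$ equals $\Sigma^{-1/2}K\Sigma^{1/2}$, where
$$K=\big(G^TG+n\operatorname{diag}(1/\epsilon,\epsilon,\dots,\epsilon)\big)^{-1}G^TG .$$
As $\epsilon\to0$, the first column of $K$ tends to $(0,G_{-1}^+\mathbf g_1)$. By Fatou's lemma, the limiting expected error is at least $1+\frac{d-1}{n-d}$.

Sending the training noise to infinity gives error $\operatorname{Tr}\Sigma$, which tends to $1$. Thus, with colored test noise, noise injection can gain a factor approaching $\kappa/(\kappa-1)$ at every $\kappa$.

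## 6 Conclusion and Future Directions

For white test noise, no independent training noise extends the advantage found by Ghane et al. to $\kappa\ge2+\sqrt2$. Below that threshold, one scalar correction to the empirical filter removes the advantage.

Theorem 3 is less complete. It treats one batch and well-conditioned data, and we have not determined the best $\kappa_0$. Section 5.1 shows that $\kappa_0\ge2+\sqrt2$, and we leave open whether equality holds.

## Appendix A. Proof of Theorems 1 and 2: common part

The first lemma concerns the information-plus-noise model, whose resolvents were studied by Hachem et al. (2007). We need entrywise relative bounds with no restriction on the shift, so we give a direct proof.

**Lemma 6.** *Let $\mathbf e_1,\dots,\mathbf e_d\in\mathbb R^n$ be orthonormal, and let $\mathbf g_j$ be independent standard Gaussian vectors. Let $\alpha_j,\delta_j\ge0$, not both zero. Let $Y$ have columns $\mathbf y_j=\alpha_j\mathbf g_j+\delta_j\mathbf e_j$, and put*
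$$K=Y^+[\alpha_1\mathbf g_1,\dots,\alpha_d\mathbf g_d].$$
*Then $JKJ$ has the law of $K$ for every diagonal sign matrix $J$. There is $\xi>0$ such that, with $\omega_j=p\alpha_j^2+\xi\delta_j^2$, $t_j=p\alpha_j^2/\omega_j$ and $u_j=1-t_j$,*
$$\mathbb EK_{jj}\ge(1-o(1))t_j,\qquad\mathbb E(1-K_{jj})\ge(1-o(1))u_j.\tag{1}$$
*For $i\ne j$, the moments $v_{ij}=\mathbb EK_{ij}^2$ satisfy*
$$v_{ij}\ge(1-o(1))\frac{\omega_j}{\omega_i}\cdot\frac{t_ju_j(u_j+t_it_j)}p,\qquad\sqrt{v_{ij}v_{ji}}\ge(1-o(1))\frac{3t_iu_it_ju_j}p.\tag{2}$$
*All errors are uniform in the indices and parameters.*

*Proof.* Changing the signs of the pairs $(\mathbf g_j,\mathbf e_j)$ according to $J$ turns $K$ into $JKJ$. An orthogonal map of $\mathbb R^n$ restores the $\mathbf e_j$, which proves the symmetry.

*Step 1: projections.* For an index set $\mathcal I$ with $|\mathcal I|\le2$, let $P_{\mathcal I}$ project onto $\{\mathbf y_k:k\notin\mathcal I\}^\perp$ and $\Pi_{\mathcal I}$ onto $\{\mathbf e_k:k\notin\mathcal I\}^\perp$. Define
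$$\xi=\frac1p\,\mathbb E\operatorname{Tr}(\Pi_\emptyset P_\emptyset).$$
By (F1), this trace has variance at most $d$. It differs from $\operatorname{Tr}(\Pi_{\mathcal I}P_{\mathcal I})$ by at most $4$. The law of $P_{\mathcal I}$ is invariant under rotations of the range of $\Pi_{\mathcal I}$. Hence (F2) gives
$$\mathbf e_i^TP_{\mathcal I}\mathbf e_i=\xi+o_P(1),\qquad i\in\mathcal I.\tag{3}$$

To bound $\xi$ below, take a unit vector $\mathbf e$ orthogonal to all the $\mathbf e_k$, so that $\xi=\mathbb E\,\mathbf e^TP_\emptyset\mathbf e$. Write $Y=Y'+\mathbf e\mathbf h^T$ with $\mathbf h=Y^T\mathbf e$, which is independent of $Y'$. Then
$$\mathbf e^TP_\emptyset\mathbf e=\big(1+\mathbf h^T(Y'^TY')^{-1}\mathbf h\big)^{-1}.$$
For $\alpha_j>0$, given the other columns, $\alpha_j^2[(Y'^TY')^{-1}]_{jj}$ is the reciprocal of a noncentral $\chi^2_p$ variable. Its mean is at most $1/(p-2)$. Jensen's inequality gives $\xi\ge(p-2)/(n-2)$. Thus the error in (3) is also a relative error.

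*Step 2: diagonal entries.* If $\alpha_j=0$, column $j$ of $K$ vanishes and its bounds are trivial. Otherwise,
$$K_{jj}=\frac{\langle P_{\{j\}}\mathbf y_j,\alpha_j\mathbf g_j\rangle}{\|P_{\{j\}}\mathbf y_j\|^2}.$$
Let $\tau$ be its mean given the other columns, and put $\mu=\delta_j^2\,\mathbf e_j^TP_{\{j\}}\mathbf e_j/\alpha_j^2$. The projection has rank $p+1$. Gaussian integration by parts and the Poisson representation of the noncentral $\chi^2$ law give, with $Q\sim{\rm Poisson}(\mu/2)$,
$$\tau=\mathbb E\frac{p-1}{p-1+2Q}\ge\frac{p-1}{p-1+\mu},\qquad1-\tau=\mathbb E\frac{\mu}{p+1+2Q}\ge\frac\mu{p+1+\mu}.$$
By (3), with probability $1-o(1)$ we have $\tau\ge(1-o(1))t_j$ and $1-\tau\ge(1-o(1))u_j$. Since $\tau\in[0,1]$, this proves (1).

*Step 3: off-diagonal entries.* Put $\mathbf w=P_{\{i,j\}}\mathbf y_i$. The normal equations give
$$K_{ij}=\frac{(1-K_{jj})\alpha_j\langle\mathbf w,\mathbf g_j\rangle-K_{jj}\delta_j\langle\mathbf w,\mathbf e_j\rangle}{\|\mathbf w\|^2}.$$
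Condition on all columns except $j$. Since $P_{\{j\}}\mathbf w=0$, the centered variable $\langle\mathbf w,\mathbf g_j\rangle$ is independent of $K_{jj}$. The conditional second moment of $K_{ij}$ is therefore at least
$$\frac{(1-\tau)^2\alpha_j^2}{\|\mathbf w\|^2}+\frac{\tau^2\delta_j^2\langle\mathbf w,\mathbf e_j\rangle^2}{\|\mathbf w\|^4}.$$

Expanding $\|\mathbf w\|^2$ and using (3) gives $\|\mathbf w\|^2=(1+o_P(1))\omega_i$. Given the columns other than $i$ and $j$, the variable $\langle\mathbf w,\mathbf e_j\rangle$ is Gaussian with variance $\alpha_i^2(\xi+o_P(1))$. Its absolute value stochastically dominates that of its centered version. Its second moment on any event of probability $1-o(1)$ is thus at least $(1-o(1))\alpha_i^2\xi$. Consequently,
$$v_{ij}\ge(1-o(1))\left(\frac{u_j^2\alpha_j^2}{\omega_i}+\frac{t_j^2\xi\delta_j^2\alpha_i^2}{\omega_i^2}\right),$$
which is the first bound in (2).

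Finally, apply the AM–GM inequality to $u_j+t_it_j=u_iu_j+t_iu_j+t_it_j$ and to the same expression with $i,j$ exchanged. Their product is at least $9t_iu_it_ju_j$, which gives the second bound. ∎

The next lemma uses convexity along geodesics of positive definite matrices, a standard tool in covariance estimation (Wiesel, 2012).

**Lemma 7.** *Suppose $JKJ$ has the law of $K$ for all diagonal sign matrices $J$, and let $v_{ij}=\mathbb EK_{ij}^2$. For every $P\succ0$,*
$$\mathbb E\operatorname{Tr}(K^TKP)=\sum_{i,j}v_{ij}P_{jj},\qquad\mathbb E\operatorname{Tr}(K^TP^{-1}KP)\ge\sum_{i,j}\sqrt{v_{ij}v_{ji}} .$$

*Proof.* Both expectations are invariant under $P\mapsto JPJ$. Averaging over $J$ proves the equality.

Call the second expectation $\phi(P)$. Write any two positive definite matrices as $P_0=EE^T$ and $P_1=EDE^T$ with $D$ diagonal, and put $P_r=ED^rE^T$. Then
$$\phi(P_r)=\sum_{i,j}\mathbb E(E^{-1}KE)_{ij}^2\,(D_{jj}/D_{ii})^r$$
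is convex in $r$. The midpoint $P_{1/2}$ is the geometric mean $P_0\#P_1$, which is symmetric in its arguments and commutes with congruences (Bhatia, 2007).

Let $J_k$ flip coordinate $k$. Replacing $P$ by $P\#(J_kPJ_k)$ does not increase $\phi$. It makes $P$ commute with $J_k$ and preserves commutation with earlier flips. After $d$ steps we reach a diagonal matrix $P'$. Thus $\phi(P)\ge\sum_{i,j}v_{ij}P'_{jj}/P'_{ii}$, and pairing $(i,j)$ with $(j,i)$ finishes the proof. ∎

**Proof of Proposition 4.** Write $X=G\Sigma^{1/2}$, and choose an orthonormal basis of $\mathbb R^d$ in which $Z\Sigma^{-1/2}$ has orthogonal columns. Then $W_{\rm lsq}=\Sigma^{-1/2}K\Sigma^{1/2}$, with $K$ as in Lemma 6 and $\alpha_j=1$. Hence $\omega_j=p/t_j$ and
$$\mathcal E(W_{\rm lsq})=\operatorname{Tr}\big((K-I)^T(K-I)\Sigma\big)+\operatorname{Tr}(K^T\Sigma^{-1}K\Sigma).$$
By Lemmas 6 and 7, its expectation is at least $1-o(1)$ times
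$$\sum_j(\sigma_ju_j^2+t_j^2)+\frac1p\sum_{i\ne j}\Big(t_i\sigma_ju_j^2+t_i^2\min(\sigma_j,5)t_ju_j+3t_iu_it_ju_j\Big).$$
Adding the terms with $i=j$ changes this by at most $8/p$ times the first sum. Since $d/p\to V$, the claim follows. ∎

**Proof of Proposition 5.** We may take $\Sigma$ diagonal. Write $X=G\Sigma^{1/2}$, $W=W_\lambda$, $R=(S+\lambda I)^{-1}$ and $a_j=s_j/(1+s_j)$. Then
$$\mathcal E(W)=\lambda^2\operatorname{Tr}\Sigma R^2+\operatorname{Tr}W^2 .$$

*Moment bound.* Let $\rho_\pm$ be the extreme eigenvalues of $G^TG/n$, so that $\rho_-\Sigma\preceq S\preceq\rho_+\Sigma$. Then
$$\mathcal E(W)\le\lambda\operatorname{Tr}\Sigma R+\operatorname{Tr}W\le(2+1/\rho_-+\rho_+/\lambda)\,\mathcal E_{\rm Wiener}.$$
The second-moment bound follows from (F3).

*Diagonal entries.* Let $H=(I+XX^T/(n\lambda))^{-1}$, and let $H_j$ be the same matrix with column $j$ of $X$ removed. We have $\operatorname{Tr}H=n-\operatorname{Tr}W$ and $0\le\operatorname{Tr}H_j-\operatorname{Tr}H\le1$. The Schur complement formula gives
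$$W_{jj}=\frac{s_j\zeta_j}{\lambda+s_j\zeta_j},\qquad\zeta_j=\frac1n\mathbf g_j^TH_j\mathbf g_j .$$
Put $\bar\theta=\mathbb E\operatorname{Tr}H/n\ge1-d/n$. By (F1) and the variance formula for Gaussian quadratic forms, both $\operatorname{Tr}H/n$ and $\zeta_j$ are within $o(1)$ of $\bar\theta$ in $L^1$. Also,
$$\left|W_{jj}-\frac{s_j\bar\theta}{\lambda+s_j\bar\theta}\right|\le\frac{s_j}{\lambda+s_j\bar\theta}\,|\zeta_j-\bar\theta| .$$
Summing shows that $\bar\theta$ solves $\theta+\gamma\langle b\rangle=1$ up to $o(1)$. The left side has derivative at least $1$, so $\bar\theta=\theta+o(1)$. This proves the claim about $\operatorname{Tr}W$, and also
$$\mathbb E|W_{jj}-b_j|=o(a_j).\tag{4}$$

*Error bound.* Add an independent row $\mathbf x_0$, keeping the normalization $1/n$. Denote the resulting matrices by $S_+,R_+,W_+,H_+$. The preceding argument, including (4), applies to them too.

The Sherman–Morrison formula gives $R_+\mathbf x_0=(H_+)_{00}R\mathbf x_0$, and (F2) gives $(H_+)_{00}=\theta+o_P(1)$. Moreover,
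$$\mathbb E\|R\mathbf x_0\|^4\le3\,\mathbb E(\operatorname{Tr}\Sigma R^2)^2=O(\mathcal E_{\rm Wiener}^2),$$
so events of probability $o(1)$ contribute $o(\mathcal E_{\rm Wiener})$. Therefore
$$\mathbb E\operatorname{Tr}\Sigma R^2=\mathbb E\|R\mathbf x_0\|^2=\theta^{-2}\,\mathbb E\|R_+\mathbf x_0\|^2+o(\mathcal E_{\rm Wiener}).$$
By exchangeability of the rows,
$$\mathbb E\|R_+\mathbf x_0\|^2\le\mathbb E\operatorname{Tr}S_+R_+^2=\lambda^{-1}\mathbb E\operatorname{Tr}(W_+-W_+^2).$$
Since $0\preceq W\preceq W_+$, we also have $\operatorname{Tr}W^2\le\operatorname{Tr}W_+^2$. Hence
$$\mathbb E\,\mathcal E(W)\le\mathbb E\operatorname{Tr}W_++c\,\mathbb E\operatorname{Tr}(W_+-W_+^2)+o(\mathcal E_{\rm Wiener}).$$
Now use $c\ge0$, $\operatorname{Tr}W_+^2\ge\sum_j(W_+)_{jj}^2$, (4), and $a_j=O(b_j)$. ∎

It remains to bound $L$ from below.

**Lemma 8.** *Let $x\in(0,1)$, $\theta=1-\gamma x$ and $h=1/(\kappa-x)$. Choose $0\le\psi_j\le\bar\psi\le2$, and put*
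$$\Lambda_j=1+\frac{\sigma_j}\theta-\psi_j,\qquad f_j=1-\frac{(1-\psi_j/2)^2}{\Lambda_j}.$$
*Suppose that, for some $k\in(0,1)$,*

1. *$\psi_j\le Vx^2\min(\sigma_j,5)$ for all $j$;*
2. *$h\sigma_j\le k(\Lambda_j-1)$ for all $j$;*
3. *$\langle1/\Lambda\rangle\le1-x$;*
4. *$(1-x)(k+2\bar\psi/x)^2\le12V(1-k)$.*

*Then $L\ge\langle f\rangle$ for every $t\in[0,1]^d$.*

*Proof.* Let $u^*=(1-\psi/2)/\Lambda$. In each coordinate,
$$\sigma u^2/\theta+t^2+\psi tu=f+\Lambda(u-u^*)^2 .$$
Put $\Delta^2=\langle\Lambda(u-u^*)^2\rangle$. Since $1/\theta=1+hx$,
$$L-\langle f\rangle=\Delta^2+(Vm-hx)A+\big(VBC-\langle\psi tu\rangle\big)+3Vq^2.\tag{5}$$
We have $h\le V$ and $B\ge m^2$. By condition 1, $VBC\ge(m/x)^2\langle\psi tu\rangle$. If $m\ge x$, every term in (5) is nonnegative.

Otherwise put $\delta=x-m\in(0,x]$ and $r=\sqrt{1-x}$. Since $u^*\le1/\Lambda$, condition 3 and the Cauchy–Schwarz inequality give
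$$\delta=\langle u\rangle-(1-x)\le\langle|u-u^*|\rangle\le r\Delta .$$
Using $0\le\Lambda u^*\le1$,
$$\langle(\Lambda-1)u^2\rangle=q+\langle\Lambda u^2-u\rangle\le q+\langle\Lambda u(u-u^*)\rangle\le q+\Delta^2+r\Delta .$$
By condition 2, the second term of (5) is therefore at least
$$-h\delta A\ge-k(rq\Delta+x\Delta^2+r^2\Delta^2)=-k(rq\Delta+\Delta^2).$$
The third term is at least $-(2\delta/x)\bar\psi q$. Thus
$$L-\langle f\rangle\ge(1-k)\Delta^2-r(k+2\bar\psi/x)\,q\Delta+3Vq^2,$$
which is nonnegative by condition 4. ∎

The diagonal $\sigma$ of $\Sigma$ is majorized by its spectrum $s$. Hence
$$\langle g(\sigma)\rangle\ge\langle g(s)\rangle\quad\text{for every concave }g.\tag{6}$$

### A.1 End of the proof of Theorem 1

Only part (a) remains. Let $\theta=\theta(1)$, $x=\kappa(1-\theta)$, $y=1/\theta$ and $c=y^2-1$. Since $\kappa\ge2+\sqrt2$,
$$y\le\sqrt2,\qquad0\le c\le1,\qquad V\le\sqrt2-1,\qquad\kappa^2V\ge2+2\sqrt2 .$$
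For $\sigma>0$, define $b=\theta\sigma/(1+\theta\sigma)$, $\beta=1-b$ and $f=b(1+c\beta)$. The function $b$ is concave in $\sigma$. Because $c\le1$, $f$ is increasing and concave in $b$, so it too is concave in $\sigma$.

By (6) and Propositions 4 and 5, it suffices to prove $L\ge\langle f(\sigma)\rangle$. The resulting bound is uniform in deterministic $Z$, so it can be averaged over $Z$.

We apply Lemma 8 with $k=h$, $\bar\psi=2c^2$ and
$$\psi=2\left(f-\sqrt{f^2-c^2b^2}\right)=\frac{2c^2b}{1+c\beta+\sqrt{(1+c\beta)^2-c^2}}\le2c^2 .$$
This solves $\psi^2/4-f\psi+c^2b^2=0$. Together with $(1-f)(1+\sigma/\theta)=1-c^2b^2$, that gives $(1-\psi/2)^2=(1-f)\Lambda$. So $f$ agrees with the function in the lemma. Write $v=hx=y-1\le Vx$.

*Condition 1.* Since $c=v(2+v)$ and $(2+v)^2\le6$,
$$\psi\le\bar\psi\le12v^2\le5Vx^2 .$$
Also $1+c\beta\ge\beta y^2$ and $(1+c\beta)^2-c^2\ge\beta^2(1+2c)\ge\beta^2y^2$. As $b/\beta=\sigma/y$,
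$$\psi\le\frac{2c^2\sigma}{y^2(1+y)}=2(1+y)\gamma^2x^2\sigma\le Vx^2\sigma .$$

*Condition 2.* The inequality $Vx\le h$ is equivalent to $(1-x)(\kappa-1-x)\ge0$, which holds. Hence $\psi\le hx\sigma$ and $\Lambda\ge1+\sigma$.

*Condition 3.* We have $1/\Lambda\le\beta$, and (6) gives $\langle b(\sigma)\rangle\ge\langle b(s)\rangle=x$.

*Condition 4.* We have $k+2\bar\psi/x\le h(1+24v)$ and $h(1-x)=(V-v)/(1+V)$. By the AM–GM inequality,
$$(V-v)(1+24v)^2\le\frac{(1+24V)^3}{162}\le\frac{11^3}{162}<9<12(1-V^2).$$
The left side of condition 4 is therefore at most $12h(1-V)\le12V(1-h)$. ∎

### A.2 End of the proof of Theorem 2

The function
$$\Psi(x)=\Big\langle\frac s{s+1-\gamma x}\Big\rangle-x$$
is convex on $[0,\kappa]$, with $\Psi(0)>0$, $\Psi(1)<0$ and $\Psi(\kappa)=1-\kappa$. It therefore has a unique zero $x_*$, which lies in $(0,1)$. Comparing chords through $x_*$ with the chord ending at $\kappa$ gives
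$$|x-x_*|\le|\Psi(x)|/(1-\gamma).\tag{7}$$
Put $\theta_*=1-\gamma x_*$ and $\lambda_*=\theta_*^2$.

*Lower bound.* Apply Lemma 8 with $x=x_*$, $\psi=\bar\psi=0$ and $k=\gamma$. Then $f=1-1/\Lambda=\sigma/(\sigma+\theta_*)$, and (6) gives $\langle f\rangle\ge x_*$. This is condition 3. Condition 1 is trivial, and condition 2 is an equality. Condition 4 follows from $\gamma^2\le12\gamma=12V(1-\gamma)$. Hence $L\ge x_*$, and Proposition 4 applies.

*Upper bound.* We have $\theta(\lambda_*)=\theta_*$ and $c=0$. Proposition 5 gives $\mathbb E\,\mathcal E(W_{\lambda_*})\le(1+o(1))\,dx_*$.

Both $\theta(\lambda)$ and $1-\operatorname{Tr}W_\lambda/n$ have derivatives in $[0,1/\lambda]$. Their difference is therefore $o_P(1)$ uniformly over the range in Proposition 5, so $\hat\lambda=\theta(\hat\lambda)^2+o_P(1)$. Substituting into the equation for $\theta$ gives $\Psi\big(\kappa(1-\theta(\hat\lambda))\big)=o_P(1)$. By (7), $\hat\lambda=\lambda_*+o_P(1)$.

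Expanding the error in the eigenbasis of $S$ shows that
$$\mathcal E(W_{\hat\lambda})\le\max(\hat\lambda/\lambda_*,\lambda_*/\hat\lambda)^2\,\mathcal E(W_{\lambda_*}).$$
The factor is bounded and tends to $1$ in probability. The Cauchy–Schwarz inequality and the second-moment bound of Proposition 5 finish the proof. ∎

## Appendix B. Proof of Theorem 3

In this appendix $\operatorname{tr}=\frac1n\operatorname{Tr}$ and $\eta=\sqrt{d/n}$. Constants in $O(\cdot)$ are absolute, while $o(1)$ may depend on $\kappa$ and $\varrho$. We take $\kappa_0$ large, so that $\eta$ is small. Put
$$W=W_{\rm emp},\qquad R=I-W,\qquad F=S^{-1/2}\Sigma S^{-1/2}-I,\qquad\chi=3W^2+\tfrac13W,$$
$$x=\operatorname{tr}W,\qquad q=\operatorname{tr}WR,\qquad w=\operatorname{tr}\chi WR,\qquad\Upsilon=xw+3q^2 .$$
We have $\chi\preceq4W$. Also $\chi\preceq S$, because $(1-b)(3b+\frac13)\le1$ for $b\in[0,1]$.

By (F3), the event $\|F\|\le3\eta$ has probability $1-o(1)$. On it, the spectrum of $S$ lies in $[1/(2\varrho),2\varrho]$. In Steps 1–3 we fix $X$ in this event.

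**Step 1: conditional error.** Work in an orthonormal basis in which $S^{-1/2}\Sigma_1S^{-1/2}=\operatorname{diag}(\alpha_j^2)$. Then $I-W_{\rm lsq}=S^{-1/2}KS^{1/2}$, with $K$ as in Lemma 6 and $\delta_j=\sqrt n$. Thus
$$\mathcal E(W_{\rm lsq})=d-2\operatorname{Tr}K+\operatorname{Tr}(K^TMKS),\qquad M=I+F+S^{-1}=W^{-1}+F.\tag{8}$$
Substituting $R$ for $K$ gives $\mathcal E(W_{\rm emp})$.

We may assume that $K$ is square integrable, since otherwise the conditional error is infinite. Let $T=\operatorname{diag}(t_j)$ and $U=I-T$. Sign symmetry and (1) give $\|\mathbb EK-T\|=o(1)$. Since $\omega_j=\xi n/u_j$, (2) gives $v_{ij}\ge(1-o(1))u_it_ju_j/p$.

Apply Lemma 7 to $K-\mathbb EK$. It shows that the variance part of (8), divided by $n$, is at least $(1-3\eta)\mathcal V-o(1)$, where
$$\mathcal V=\operatorname{tr}U\,\operatorname{tr}(STU)+3(\operatorname{tr}TU)^2 .$$
For the mean part, put $D=T-R$ and $\Delta^2=\operatorname{tr}(DW^{-1}DS)$. Expand around $R$, using $MRS=I+FW$ and $M\succeq(1-3\eta)W^{-1}$. This gives
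$$\frac{\mathbb E[\mathcal E(W_{\rm lsq})\mid X]-\mathcal E(W_{\rm emp})}n\ge(1-3\eta)(\Delta^2+\mathcal V)+2\operatorname{tr}(DFW)-o(1).\tag{9}$$

**Step 2: the variance.** Since $\operatorname{tr}(DS^{-1}DS)\ge\operatorname{tr}D^2$, we have $\Delta^2\ge\operatorname{tr}(D^2R^{-1})\ge\operatorname{tr}D^2$. The Cauchy–Schwarz inequality then gives
$$|\operatorname{tr}U-x|\le\eta\Delta,\qquad|\operatorname{tr}TU-q|=|\operatorname{tr}D(I-T-R)|\le\eta\Delta,$$
$$\operatorname{tr}(STU)\ge\operatorname{tr}(\chi TU)=w+\operatorname{tr}\big(\chi(I-2R)D\big)-\operatorname{tr}(\chi D^2)\ge w-2\sqrt w\,\Delta-4\Delta^2 .$$
Put $m=\operatorname{tr}U\in[0,\eta^2]$. Since $w\le4x$,
$$2m\sqrt w\,\Delta\le\eta(mw+\Delta^2),\qquad mw\ge xw-\eta(4xw+\Delta^2).$$
Also $(\operatorname{tr}TU)^2\ge(1-\eta)q^2-\eta\Delta^2$. Together these give
$$\mathcal V\ge(1-O(\eta))\Upsilon-O(\eta)\Delta^2.\tag{10}$$

**Step 3: the gain from adaptation.** Use the eigenbasis of $S$. Let $b_i$ be the eigenvalues of $W$, and put $\beta_i=1-b_i$. Since $D$ and $F$ are symmetric,
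$$\Delta^2=\frac1n\sum_{i,j}D_{ij}^2\frac{b_i^2/\beta_i+b_j^2/\beta_j}{2b_ib_j},\qquad\operatorname{tr}(DFW)=\frac1n\sum_{i,j}D_{ij}F_{ij}\frac{b_i+b_j}2 .$$
Let $H$ be the harmonic mean of $\beta_i$ and $\beta_j$, and let $\bar b=(b_i+b_j)/2$. Then
$$\frac{(b_i+b_j)^2}{2(b_i^2/\beta_i+b_j^2/\beta_j)}\le H\le H\big(2\bar b^2+\tfrac32(1-\bar b)\big)\le b_i^2\beta_i+b_j^2\beta_j+\tfrac32\beta_i\beta_j .$$
The first step is Chebyshev's sum inequality. The last uses the Cauchy–Schwarz inequality and $H(1-\bar b)=\beta_i\beta_j$. One more application of Cauchy–Schwarz yields
$$|\operatorname{tr}(DFW)|\le\Delta\sqrt\Gamma,\qquad\Gamma=2\operatorname{tr}(FWFW^3R)+\tfrac32\operatorname{tr}(FWRFWR).\tag{11}$$
The quantity $\Gamma$ does not depend on $\Sigma_1$.

**Step 4: estimating $\Gamma$.** We use a known two-resolvent identity (see Li et al., 2020) and include its derivation. Let complex $\lambda,\lambda'$ lie on the circles of radii $1/2$ and $1/4$ around $1$. Put
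$$R_\lambda=(S+\lambda I)^{-1},\qquad x_\lambda=\operatorname{tr}W_\lambda,\qquad y_\lambda=\frac1{1-x_\lambda},\qquad\nu=\operatorname{tr}W_\lambda W_{\lambda'}.$$
The symbol $\simeq$ means that the difference tends to zero in $L^1$, uniformly on these circles.

Let $R_\lambda^{(i)}$ omit row $i$. All these resolvents have norm at most $2$, and
$$R_\lambda\mathbf x_i=\frac{R_\lambda^{(i)}\mathbf x_i}{1+\ell_i},\qquad\ell_i=\frac1n\mathbf x_i^TR_\lambda^{(i)}\mathbf x_i,\qquad\operatorname{Re}\ell_i\ge0 .$$
Gaussian quadratic forms concentrate, and removing a row is a rank-one change, so $\ell_i\simeq\operatorname{tr}\Sigma R_\lambda$. For the same reasons,
$$\tfrac1n\mathbf x_i^TR_{\lambda'}^{(i)}\Sigma R_\lambda^{(i)}\mathbf x_i\simeq\operatorname{tr}(\Sigma R_\lambda\Sigma R_{\lambda'}).$$
Averaging over $i$ gives
$$\operatorname{tr}\Sigma R_\lambda\simeq y_\lambda-1,\qquad\operatorname{tr}(\Sigma R_\lambda\Sigma R_{\lambda'})\simeq y_\lambda y_{\lambda'}\operatorname{tr}(\Sigma R_\lambda SR_{\lambda'}).$$
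The identity $R_\lambda SR_{\lambda'}=(\lambda R_\lambda-\lambda'R_{\lambda'})/(\lambda-\lambda')$ then gives
$$\operatorname{tr}(\Sigma R_\lambda SR_{\lambda'})\simeq y_\lambda y_{\lambda'}(\nu-x_\lambda x_{\lambda'}).$$
Expanding $F$, we obtain
$$\operatorname{tr}(FW_\lambda FW_{\lambda'})\simeq x_\lambda x_{\lambda'}+\Theta,\qquad\Theta=(y_\lambda y_{\lambda'}-1)^2(\nu-x_\lambda x_{\lambda'}).\tag{12}$$

By Cauchy's formula, (12) can be evaluated and differentiated at $\lambda=\lambda'=1$, where $\partial_\lambda^kW_\lambda=(-1)^kk!\,WR^k$. Since $W^3R=WR-2WR^2+WR^3$, the first trace in $\Gamma$ comes from a fixed combination of $\lambda'$-derivatives of orders one to three. The second comes from $\partial_\lambda\partial_{\lambda'}$. Applied to $x_\lambda x_{\lambda'}$, these two operators give $x\operatorname{tr}W^3R$ and $q^2$.

As a function of $(x_\lambda,x_{\lambda'},\nu)$, the remainder $\Theta$ is analytic near the origin and vanishes there to third order. At $\lambda=\lambda'=1$, these arguments lie in $[0,x]$, and their derivatives of orders one to three are $O(q)$. Each of the two operators maps each argument to $O(\operatorname{tr}W^2R)=O(w)$.

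In the chain rule, the terms linear in derivatives of the arguments therefore total $O(x^2w)$. All other terms total $O(xq^2+q^3)$. Since $q\le x\le\eta^2$ and $3\operatorname{tr}W^3R\le w$,
$$\Gamma\le\big(\tfrac23+O(\eta^2)\big)\Upsilon+o_{L^1}(1).\tag{13}$$

**Step 5: conclusion.** Insert (10), (11) and (13) into (9), and use $2\Delta\sqrt\Gamma\le\frac34\Delta^2+\frac43\Gamma$. The right side of (9) is at least
$$\big(\tfrac14-O(\eta)\big)\Delta^2+\big(\tfrac19-O(\eta)\big)\Upsilon-o_{L^1}(1)\ \ge\ \frac{\Upsilon}{10}-o_{L^1}(1),$$
once $\kappa_0$ is a sufficiently large absolute constant.

On the event $\|F\|\le3\eta$, the quantity $\Upsilon\ge3q^2$ is bounded below by a positive constant depending only on $\kappa$ and $\varrho$. The complementary event has probability $o(1)$, and $\mathcal E(W_{\rm emp})\le(\varrho+1)d$ always holds. Taking expectations over $X$ proves the theorem. ∎
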